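# A Parity Proof of the Lower Bound for Testing Grained Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an $m$-grained distribution, all probabilities are integer multiples of $1/m$. Goldreich and Ron showed that testing this property over a domain of size $\Theta(m)$ takes $\Omega(m^c)$ samples, for every constant $c<1$. We give a short, self-contained proof of their theorem. It uses a union bound and the fact that the parity of a random string stays hidden until all of its bits are seen.

## 1 Introduction

This note gives an elementary proof of the almost linear lower bound of Goldreich and Ron [6] on the number of samples needed to test whether a distribution is grained. We first recall the model, and then state the theorem and discuss its earlier proofs.

### 1.1 The testing model in brief

The total variation distance between distributions $P$ and $Q$ over $[n]=\{1,\ldots,n\}$ is

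$$\frac12\cdot\sum_{v\in[n]}|P(v)-Q(v)|. \tag{1}$$

A distribution is *$\epsilon$-far* from a set of distributions if its distance from each member of the set exceeds $\epsilon$.

**Definition 1** (testers): *Let $\mathcal D_n$ be a set of distributions over $[n]$. An $\epsilon$-tester for $\mathcal D_n$ is a randomized algorithm that receives independent samples from an unknown distribution $P$ over $[n]$ and behaves as follows.*

1. *If $P\in\mathcal D_n$, it accepts with probability at least $2/3$.*
2. *If $P$ is $\epsilon$-far from $\mathcal D_n$, it accepts with probability at most $1/3$.*

As in [6], testing is said to *require* $s(n)$ samples if there is a constant $\epsilon>0$ for which every $\epsilon$-tester for $\mathcal D_n$ takes at least $s(n)$ samples.

### 1.2 The result and its proofs

We consider the set of *$m$-grained* distributions over $[n]$, that is, those $P$ for which $m\cdot P(v)$ is an integer for every $v\in[n]$. The first assertion below is the main theorem of [6], and the second is the explicit form in which we prove it.

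**Theorem 2** (the lower bound): *For every constant $c<1$ and every $m=\Theta(n)$, testing the set of $m$-grained distributions over $[n]$ requires $\Omega(n^c)$ samples. More precisely, let $n\ge2$ and $m\ge t\ge2$ be integers, with $t$ even, and let*

$$0<\epsilon\le\min\left(\frac{n}{8m},\,\frac1{2t}\right). \tag{2}$$

*Then every $\epsilon$-tester for this set takes more than $m^{1-1/t}$ samples.*

To derive the first assertion from the second, fix an even $t\ge 1/(1-c)$. When $m=\Theta(n)$, Eq. (2) is satisfied by a constant $\epsilon$, and $m^{1-1/t}=\Omega(n^c)$. This $\epsilon$ depends on $c$, as it does in [6].

**Earlier proofs.** The proof in [6] passes to label-invariant testers and writes a linear system for two histograms with equal low-order moments. It obtains a non-negative solution by linear duality and a count of sign changes. To show that equal moments imply indistinguishability, it generalizes a theorem of Raskhodnikova, Ron, Shpilka and Smith [8, Thm. 5.6], which involves Poissonization and requires going back into that theorem's proof.

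Canonne, Sen and Yang gave a second proof [2, Sec. 2], and developed it into the optimal bound of $\Omega(n/\log n)$ [2, Sec. 3], which had been conjectured in [6]. They too construct random variables with matching moments and then convert the matching into a bound on statistical distance (see [1] for an exposition of this general method). We reprove the theorem of [6], and not the sharper bound of [2].

Our proof needs neither of these two steps. The hard distributions are written down directly, and a bijection shows that their samples are *identically* distributed outside one unlikely event. The argument applies to arbitrary testers with a fixed number of samples, and it invokes no external result.

**Sources of the ideas.** Viewing a grained distribution as a collection of colored balls comes from [8, 6], and contrasting even with odd multiples of $1/2m$ comes from [6]. Randomly splitting a fixed weight within pairs of elements follows Paninski [7]. Canonne and Wimmer [3], studying a different problem, use blocks that reveal nothing until many samples fall in one of them, along with a birthday bound. The hiding property of parity is folklore, familiar from XOR secret sharing. Its counterpart for moments is also known: see [4, Prop. B.2] for matching moments on even and odd supports, and [5] for a sampling lower bound based on alternating binomial sums. Our contribution is to combine these ideas by placing the parity constraint on the balls themselves, which makes any analysis of moments unnecessary.

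## 2 Proof of Theorem 2

Fix $n,m,t$ and $\epsilon$ as in the theorem, and let $r=\min(\lfloor n/2\rfloor,\lfloor 2m/t\rfloor)$, so that $1\le r\le m$. Since $\lfloor z\rfloor>z/2$ for every $z\ge1$, Eq. (2) gives $\frac r{2m}>\epsilon$.

Take $2m$ balls, and arrange $rt$ of them in $r$ rows of length $t$. The other $2m-rt$ balls are called *spare*, and their number is even. Each Boolean $r$-by-$t$ matrix $x$ defines a distribution over $[n]$ as follows.

**Distribution $P_x$:** Give the $j^{\rm th}$ ball of row $i$ the color $2i-x_{i,j}$, and give every spare ball the color $1$. A sample of $P_x$ is the color of a ball drawn uniformly among all $2m$ balls.

Call $x$ *even* if each of its rows has an even number of ones, and *odd* if each of its rows has an odd number of ones.

**Claim 3** (parity determines grainedness): *If $x$ is even, then $P_x$ is $m$-grained. If $x$ is odd, then $P_x$ is $\epsilon$-far from being $m$-grained.*

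**Proof:** If row $i$ of $x$ has $w$ ones, then it contributes $w$ balls of color $2i-1$ and $t-w$ balls of color $2i$. No other row uses these colors. Since $t$ and the number of spare balls are even, the total number of balls of each of these two colors has the parity of $w$. Colors greater than $2r$ are not used.

Hence, for even $x$, all probabilities are even multiples of $\frac1{2m}$. For odd $x$, each of the first $2r$ probabilities is an odd multiple of $\frac1{2m}$, and so differs by at least $\frac1{2m}$ from every multiple of $\frac1m$. By Eq. (1), the distance from $P_x$ to any $m$-grained distribution is then at least $\frac12\cdot 2r\cdot\frac1{2m}>\epsilon$. ■

Now consider two experiments. In the *even experiment*, we select an even matrix $x$ uniformly at random and output $s$ independent samples of $P_x$. The *odd experiment* does the same with a uniformly selected odd matrix.

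**Claim 4** (samples hide the parity): *The probabilities that an algorithm accepts the outputs of the two experiments differ by at most $r\cdot\left(\frac{s}{2m}\right)^t$.*

**Proof:** In both experiments, $s$ balls are drawn uniformly with replacement, independently of $x$, and their colors are output. Say that a row is *exposed* if each of its $t$ balls is drawn at least once.

Fix a sequence of draws that exposes no row, and pick one undrawn ball in each row. Flipping the $r$ corresponding entries of $x$ is a bijection between the even matrices and the odd ones, and it does not change the color of any drawn ball. Thus, conditioned on this sequence of draws, the two experiments have the same output distribution. The acceptance probabilities therefore differ by at most the probability that some row is exposed.

If row $i$ is exposed, then there are distinct $k_1,\ldots,k_t\in[s]$ such that, for every $j\in[t]$, draw number $k_j$ is the $j^{\rm th}$ ball of row $i$. There are at most $r\cdot s^t$ choices of $(i,k_1,\ldots,k_t)$, and for each of them this event has probability $(2m)^{-t}$. A union bound completes the proof. ■

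By Claim 3, an $\epsilon$-tester that takes $s$ samples accepts with probability at least $2/3$ in the even experiment, and with probability at most $1/3$ in the odd one. If $s\le m^{1-1/t}$, then Claim 4 gives

$$\frac13\;\le\; r\cdot\left(\frac{s}{2m}\right)^t\;\le\; m\cdot\frac{m^{t-1}}{(2m)^t}\;=\;2^{-t}\;\le\;\frac14,$$

a contradiction. Theorem 2 follows. ■

**Digest.** Each row holds $t$ shares of one secret bit, which tells whether the distribution is $m$-grained. A sample reveals at most one share. Even a tester that is told which balls were drawn learns nothing about the secret until it has collected a full row.

The hard distributions of [6] are $2m$-grained and have all probabilities $O(1/n)$. We can meet the same promise by coloring the spare balls in same-colored pairs, spread evenly over $[n]$. Each color then appears on at most $t+2\lceil m/n\rceil$ balls. The proof is unaffected, since it only needs the spare balls to have fixed colors, each used an even number of times.

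Lastly, $t$ need not be constant. For $m=\Theta(n)$, taking $t$ to be the least even integer that is at least $\log_2m$ shows that more than $m/2$ samples are needed for some $\epsilon=\Theta(1/\log m)$. The bound stated in [6] for this regime is $\Omega(m/\log m)$.
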